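# Exact Sample Sizes for Distribution-Dependent Solid Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider universally separable hypothesis spaces which, for each $k$, have VC dimension at most $k$ outside a set of probability at most $\tau_k$, the exceptional sets decreasing with $k$. For every positive sequence $\tau_k\to0$, we determine the worst-case error of consistent hypotheses up to a factor $1+o(1)$ as the sample size grows. A single countable space attains the bound. In particular, we find the optimal sample size, with its leading constant at fixed confidence, under the sufficient condition of Anthony and Shawe-Taylor for polynomial learnability.

## 1 Introduction

A hypothesis space of infinite VC dimension may be learnable once the distribution of the examples is fixed [4, 5]. Anthony and Shawe-Taylor [2] showed that polynomially many examples suffice, for every consistent learner, if the VC dimension is at most $k$ on increasing sets of probability at least $1-Ak^{-\beta}$. Their sample size for accuracy $\epsilon$ has order $\epsilon^{-1-1/\beta}\ln(1/\epsilon)$.

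In this paper we find exactly how far that result can be improved. For fixed confidence and $\epsilon\to0$, the worst-case sample size under their assumptions is

$$(1+o(1))\,(A\beta)^{1/\beta}\,(I_\beta/\epsilon)^{1+1/\beta},$$

where $I_\beta$ is an explicit integral. This follows from matching upper and lower bounds which hold for every rate of decay, with no regularity assumption. We also determine, to within 16 per cent, the error guaranteed by the other sufficient condition in [2], which concerns the expected growth function.

## 2 The learning framework

Let $(X,\Sigma,\mu)$ be a probability space. A *hypothesis space* $H$ is a family of measurable subsets of $X$, which we identify with their characteristic functions. As in [2], all spaces are assumed *universally separable*: there is a countable $H_0\subseteq H$ such that each member of $H$ is the pointwise limit of a sequence from $H_0$.

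For a sample $\mathbf x$, let $\Pi_H(\mathbf x)$ be the number of traces of $H$ on the points of $\mathbf x$. A finite set is *shattered* if all its subsets are traces, and $\mathrm{VCdim}(H|S)$ is the supremum of the sizes of the shattered subsets of $S$.

Given a *target* $c\in H$, let $H[\mathbf x]$ be the set of hypotheses agreeing with $c$ on $\mathbf x$. The *haziness* is the worst error among them:

$$\mathrm{haz}(\mathbf x)=\sup\{\mu(h\Delta c):h\in H[\mathbf x]\}.$$

It cannot increase when the sample is extended. The sample size for *solid* learning, $m_0(\epsilon,\delta)$, is the least $m$ such that $\mu^m\{\mathbf x:\mathrm{haz}(\mathbf x)>\epsilon\}<\delta$ for every target.

We shall also use samples of random length. For a finite measure $\nu$, a *Poisson sample of intensity $\nu$* consists of $N$ independent points with law $\nu/\nu(X)$, where $N$ is Poisson with mean $\nu(X)$. The order of the points is ignored. The parts of such a sample lying in disjoint sets are independent Poisson samples.

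## 3 Distribution-dependent sample sizes

Ben-David, Benedek and Mansour [4] studied spaces whose domain is a countable union of sets of finite VC dimension. The following is a quantitative form of their notion.

**Definition 3.1** *Let $\tau_0=1$, and let $\tau_k\in(0,1]$ tend to zero. The pair $(H,\mu)$ has* tail $\tau$ *if there are measurable sets $S_1\subseteq S_2\subseteq\cdots$ such that, for all $k\ge1$,*

$$\mathrm{VCdim}(H|S_k)\le k,\qquad 1-\mu(S_k)\le\tau_k .$$

The *polynomial $X\sigma$-finite dimension* of [2] is the case $\tau_k=\min(1,Ak^{-\beta})$, with the further requirement that the $S_k$ cover $X$. Our upper bound does not need this requirement, and our construction satisfies it.

The proof in [2] applies the distribution-free bound of [1] to a single set $S_k$. That bound, like those of [6, 12] and the recent refinement [13], is proved by drawing a second sample. The lower bounds in [3, 12] show that its logarithmic factor is needed when there are many examples per dimension. Hanneke [9] gives distribution-dependent refinements up to constant factors, and Hanneke and Xu [10] show that infinite VC dimension permits arbitrarily slow rates.

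These results do not give the sharp form of the theorem in [2]. Under a polynomial tail, a positive proportion of the error comes from regions with a bounded number of examples per dimension. Moreover, this number varies from region to region, and the dimension constraints apply only to unions of regions.

Our answer involves one function and one sequence. The function is

$$\psi(t)=\begin{cases}t,&0\le t\le1,\\ t-(t-1)\,t^{-1/(t-1)},&t>1.\end{cases}$$

For the sequence, let $\hat\tau$ be the greatest convex minorant of $(\tau_k)_{k\ge0}$, and put $p_k=\hat\tau_{k-1}-\hat\tau_k$ for $k\ge1$.

For each $k$, the sequence $j\mapsto(\min_{i\le k}\tau_i)\max(0,1-j/(k+1))$ is a convex minorant of $\tau$. So $\hat\tau_0=1$ and $\hat\tau_k>0$. Since $\hat\tau$ is convex and tends to zero,

$$p_1\ge p_2\ge\cdots>0,\qquad\sum_kp_k=1 .$$

Call $k$ a *corner* if $p_k>p_{k+1}$. At a corner $\hat\tau_k=\tau_k$, for otherwise $\hat\tau_k$ could be raised slightly without destroying convexity. Finally, define

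$$\Psi(m)=\sum_{k\ge1}\psi(mp_k).$$

**Theorem 3.2** *Let $\tau$ be any sequence as in Definition 3.1.*

*(i) Suppose that $(H,\mu)$ has tail $\tau$. For every target, every integer $m\ge1$ and every $\delta\in(0,1)$, with $\mu^m$-probability at least $1-\delta$,*

$$m\,\mathrm{haz}(\mathbf x)\le\Psi(m)+\sqrt{2\Psi(m)\ln(4/\delta)}+\ln(4/\delta).$$

*(ii) There are a countable space $H$ on a countable set, a distribution $\mu$ and a target such that $(H,\mu)$ has tail $\tau$ and, as $m\to\infty$,*

$$\frac{m\,\mathrm{haz}(\mathbf x)}{\Psi(m)}\longrightarrow1\quad\text{in }\mu^m\text{-probability}.$$

The two parts are proved in Sections 4 and 5. We first collect the properties of $\psi$. Put $\theta(t)=\psi(t)/t$, with $\theta(0)=1$, and for $t>1$ put

$$r(t)=t^{-1/(t-1)},\qquad s(t)=t/r(t).$$

**Lemma 3.3**

*(a) The functions $r$ and $s$ are increasing, $r<1<s$, and $\ln s=-t\ln r$.*

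*(b) The function $\psi$ is continuous and increasing, and for $t\ge1$,*

$$1+\ln t-\frac{\ln t}{2\sqrt t}\le\psi(t)\le1+\ln t .$$

*(c) On $[1,\infty)$, $\theta$ decreases strictly from $1$ to $0$. For $t>1$,*

$$t\ln t-(t-1)\ln(t-1)=-(t-1)\ln(1-\theta(t)).$$

**Proof:** We have $-\ln r=(\ln t)/(t-1)$ and $\ln s=(t\ln t)/(t-1)$. These are slopes of chords of a concave and a convex function respectively, which gives (a).

For $t>1$, differentiation gives $\psi'=(1-r+r\ln r)+r/t>0$. Put $y=(\ln t)/(t-1)$. The bounds in (b) follow from $1-y\le e^{-y}\le1-y+y^2/2$ and $y\le t^{-1/2}$.

Part (c) follows from (a), (b) and the identity $1-\theta(t)=(1-1/t)r(t)$. $\square$

Consequently $\Psi(m)$ increases and $\Psi(m)/m$ does not increase. Each of the infinitely many terms of $\Psi(m)$ is asymptotic to $\ln m$, so

$$\Psi(m)/\ln m\to\infty. \tag{1}$$

By (c), $\theta(t)$ is the value of $\epsilon$ at which $\binom{td}{d}(1-\epsilon)^{td-d}$ passes from exponential growth in $d$ to exponential decay. This expression occurs in the bound of Littlestone and Warmuth for compression schemes of size $d$; see [8]. No compression scheme is assumed here.

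## 4 The upper bound

The following inequality takes the place of the second sample. It can be read as an instance of the data-processing inequality for maximal leakage [11], but we prove it directly.

**Lemma 4.1** *For any target $c$, and a Poisson sample $\xi$ of intensity $\nu$,*

$$\mathbf E\sup_{h\in H[\xi]}e^{\nu(h\Delta c)}\le\mathbf E\,\Pi_H(\xi).$$

**Proof:** If $h_n\to h$ pointwise, then $h_n$ eventually agrees with $h$ on $\xi$, and $\nu(h_n\Delta c)\to\nu(h\Delta c)$. So the supremum is unchanged if we replace $H$ by $H_0\cup\{c\}$. By monotone convergence, we may assume that $H$ is finite.

Let $F=\{h\Delta c:h\in H\}$, which contains $\emptyset$. For a sample $\mathbf y$, let $L(\mathbf y)$ be a member of $F$ of greatest $\nu$-measure among those disjoint from $\mathbf y$, with ties broken by a fixed order.

Now $L(\xi)=f$ if and only if $\xi\cap f=\emptyset$ and $L(\xi\setminus f)=f$. These two events are independent, and the first has probability $e^{-\nu(f)}$. Hence

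$$\mathbf E\,e^{\nu(L(\xi))}=\sum_{f\in F}\mathbf P\big(L(\xi\setminus f)=f\big)=\mathbf E\,\big|\{f\in F:L(\xi\setminus f)=f\}\big| .$$

Each $f$ in the last set is determined by its trace on $\xi$, so the set has at most $\Pi_H(\xi)$ members. $\square$

Next we count traces under nested constraints. We use Pajor's form of Sauer's lemma [14]: the number of traces on a finite set is at most the number of its shattered subsets, including the empty one.

**Lemma 4.2** *Let $T_1,\dots,T_J$ be disjoint sets with $\mathrm{VCdim}(H|T_1\cup\dots\cup T_j)\le d_1+\dots+d_j$ for each $j$. Let $s_1\ge\dots\ge s_J\ge1$. If $\mathbf x$ has $n_j$ entries in $T_j$ for each $j$, and no others, then*

$$\Pi_H(\mathbf x)\le\prod_js_j^{d_j}(1+1/s_j)^{n_j}.$$

**Proof:** Suppose that a shattered set has $z_j$ points in $T_j$. All partial sums of the numbers $d_j-z_j$ are non-negative, so summation by parts gives $\sum_j(d_j-z_j)\ln s_j\ge0$. Thus the weight $\prod_js_j^{d_j-z_j}$ is at least $1$ for each shattered set. The total weight of all subsets of the sample is at most the stated product. $\square$

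We shall apply these lemmas on each of the nested sets, with the intensity changed by a different factor in each region, and average the resulting inequalities.

**Proposition 4.3** *Let $(H,\mu)$ have tail $\tau$, and let $\xi$ be a Poisson sample of intensity $m\mu$, where $m>0$. For every target and every $x>0$,*

$$\mathbf P\Big(m\,\mathrm{haz}(\xi)>\Psi(m)+\sqrt{2\Psi(m)x}+x\Big)\le2e^{-x}.$$

**Proof:** If $mp_1\le1$ then $\Psi(m)=m$ and there is nothing to prove. Otherwise, let $k_1<\dots<k_J$ be the corners $k$ with $mp_k>1$. Put $k_0=0$ and

$$d_j=k_j-k_{j-1},\qquad t_j=mp_{k_j},\qquad r_j=r(t_j),\qquad s_j=s(t_j).$$

Then $mp_k=t_j$ for $k_{j-1}<k\le k_j$, and $mp_k\le1$ for $k>k_J$. The sequences $r_j$ and $s_j$ are decreasing.

Since $k_j$ is a corner, $\mu(S_{k_j})\ge p_1+\dots+p_{k_j}$. We may assume equality for every $j$. Indeed, replace $X$ by $X\times[0,1]$, with Lebesgue measure on a second coordinate which the hypotheses ignore. This changes neither haziness nor dimensions. The measure is now non-atomic, so we can successively choose nested subsets of the sets $S_{k_j}\times[0,1]$ with exactly the required measures.

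Put $T_j=S_{k_j}\setminus S_{k_{j-1}}$, where $S_0=\emptyset$. The numbers $n_j$ of points of $\xi$ in $T_j$ are independent Poisson variables with means $d_jt_j$.

For $i\le J$, let $\nu_i$ be the measure equal to $m\mu/r_j$ on $T_j$ for each $j\le i$, and zero elsewhere. Thus $\nu_i(T_j)=d_js_j$ for $j\le i$. Let

$$Z_i=\sup\{\nu_i(h\Delta c):h\in H[\xi\cap S_{k_i}]\}.$$

With respect to the law of $\xi\cap S_{k_i}$, a Poisson sample of intensity $\nu_i$ has density

$$\prod_{j\le i}r_j^{-n_j}e^{d_j(t_j-s_j)} .$$

Also, $\mathbf E(1+1/s)^N=e^d$ when $N$ is Poisson with mean $ds$. Lemmas 4.1 and 4.2, applied with intensity $\nu_i$, therefore give

$$\mathbf E\Big[e^{Z_i}\prod_{j\le i}r_j^{-n_j}e^{d_j(t_j-s_j)}\Big]\le\prod_{j\le i}(es_j)^{d_j}.$$

Using $\ln s_j=-t_j\ln r_j$, we may write this as $\mathbf Ee^{W_i}\le1$, where

$$W_i=Z_i-\sum_{j\le i}C_j,\qquad C_j=d_j(s_j-t_j+1)+(n_j-d_jt_j)\ln r_j .$$

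Let $\omega_i=r_i-r_{i+1}$, with $r_{J+1}=0$, and let $W=\sum_i\omega_iW_i$. The $\omega_i$ are non-negative and sum to $r_1<1$. By convexity, $\mathbf Ee^W\le1$.

For $h\in H[\xi]$ we have

$$m\mu\big((h\Delta c)\cap S_{k_J}\big)=\sum_i\omega_i\nu_i(h\Delta c)\le\sum_i\omega_iZ_i=W+\sum_jr_jC_j .$$

With $a_j=-r_j\ln r_j$, the definition of $\psi$ gives

$$r_jC_j=d_j\psi(t_j)+a_j(d_jt_j-n_j).$$

Further, $m\mu(X\setminus S_{k_J})=\sum_{k>k_J}\psi(mp_k)$. It follows that

$$m\,\mathrm{haz}(\xi)\le\Psi(m)+W+V,\qquad\text{where }V=\sum_ja_j(d_jt_j-n_j).$$

Markov's inequality gives $\mathbf P(W>x)\le e^{-x}$. Since $0\le a_j\le1-r_j$, we have $t_ja_j^2\le t_j(1-r_j)\le\psi(t_j)$. So, for $\lambda>0$,

$$\ln\mathbf Ee^{\lambda V}=\sum_jd_jt_j\big(e^{-\lambda a_j}-1+\lambda a_j\big)\le\lambda^2\Psi(m)/2 .$$

Hence $\mathbf P\big(V>\sqrt{2\Psi(m)x}\big)\le e^{-x}$, and the result follows. $\square$

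**Proof of Theorem 3.2(i):** A Poisson variable with integer mean $m$ is at most $m$ with probability at least $1/2$ [15]. As haziness is monotone, for every $y$,

$$\mu^m\{\mathbf x:\mathrm{haz}(\mathbf x)>y\}\le2\,\mathbf P(\mathrm{haz}(\xi)>y). \tag{2}$$

Now apply Proposition 4.3 with $x=\ln(4/\delta)$. $\square$

## 5 A matching construction

We begin with a finite space which is hard for all sample sizes proportional to its dimension. Random set systems were used for lower bounds by Komlós, Pach and Woeginger [12]. Here each random set may also lose almost $d$ of its points, which helps it to avoid a sample.

Both the choice of the set and the choice of the deleted points can shatter almost $d$ points. The deletions are restricted so that these two contributions to the dimension do not add. The argument uses a property of the kind familiar from list decoding of random codes [7].

**Lemma 5.1** *Let $\eta>0$. For all sufficiently large $d$, there is a space $G$ on a set of $d^2$ points, with $\emptyset\in G$ and $\mathrm{VCdim}(G)\le d$, such that every subset $Y$ is disjoint from a member of $G$ of size at least $(\theta(|Y|/d)-\eta)d^2$.*

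**Proof:** Fix an integer $K\ge\max(2,2/\eta)$. For $1\le i<K$, put $q_i=i/K$, define $u_i>1$ by $\theta(u_i)=(i+\frac12)/K$, and put $n_i=\lfloor u_id\rfloor$. Let

$$B=\lfloor d^{1/2}-d^{2/5}\rfloor,\qquad D=B^2,\qquad a=\lceil d^{4/5}\rceil,\qquad\ell=\lceil d^{1/4}\rceil .$$

Then $d-D\sim2d^{9/10}$, so for large $d$,

$$D+a+K\ell(B+1)\le d. \tag{3}$$

A *word* is a map from the $d^2$ points to $\{0,1,\dots,B\}$. Its *cells* are the inverse images of $1,\dots,B$, and its *support* is their union.

For each $i$, choose $M_i=\lfloor q_i^{-D}\rfloor$ independent random words of *type* $i$. In such a word, each point independently takes the value $0$ with probability $1-q_i$, and each other value with probability $q_i/B$. We claim that, with probability tending to $1$, the following hold for every $i$.

1. Each word of type $i$ has support of size at least $(i-\frac12)d^2/K+D$.
2. No set of $D+a$ points lies in the supports of $\ell$ words of type $i$.
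3. For each set $Y$ of $n_i$ points, some word of type $i$ has exactly $B$ points of $Y$ in every cell.

By Hoeffding's inequality, for large $d$ a given word violates the first property with probability at most $\exp(-d^2/(8K^2))$. There are at most $K^{d+1}$ words.

The second property fails for type $i$ with probability at most

$$d^{2(D+a)}M_i^\ell q_i^{(D+a)\ell}\le d^{2d}(1-1/K)^{a\ell}.$$

This tends to zero, since $a\ell\ge d^{21/20}$.

For the third property, a given word is suitable for a given $Y$ with probability

$$\rho_i=\binom{n_i}{D}q_i^D(1-q_i)^{n_i-D}\cdot\frac{D!}{(B!)^BB^D}.$$

The last factor is the probability that $D$ balls thrown into $B$ boxes fall evenly. That is the most likely of at most $(D+1)^B$ occupancy vectors, so the factor is at least $(D+1)^{-B}=e^{-o(d)}$. Also $M_iq_i^D\ge1/2$. By Stirling's formula and Lemma 3.3(c),

$$\frac1d\ln(M_i\rho_i)\ge(u_i-1)\ln\frac{1-q_i}{1-\theta(u_i)}-o(1).$$

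Since $q_i<\theta(u_i)$, the product $M_i\rho_i$ grows exponentially. The third property fails with probability at most $d^{2n_i}\exp(-M_i\rho_i)$, which tends to zero. This proves the claim.

Fix words with all three properties. Let $G$ consist of $\emptyset$ and all sets obtained from the support of a word by deleting at most $B$ points from each of its cells.

Let $Y$ be given. If $\theta(|Y|/d)\le2/K$, the empty set will do. Otherwise, take the largest $i<K$ with $\theta(u_i)\le\theta(|Y|/d)$. Then $|Y|\le n_i$ and $\theta(|Y|/d)\le(i+\frac32)/K$. Extend $Y$ to $n_i$ points, take the word given by the third property, and delete the $D$ points of the extended set from its support. By the first property, what remains has size at least

$$(i-\tfrac12)d^2/K\ge(\theta(|Y|/d)-\eta)d^2 .$$

It remains to bound the dimension. Suppose that a set $Z_0$ of $d+1$ points is shattered. For $j=1,\dots,K\ell$ in turn, choose a member of $G$ whose trace on $Z_0$ is $Z_{j-1}$, and let $w_j$ be a word from which it is obtained. The support of $w_j$ contains $Z_{j-1}$, which by (3) has more than $B^2$ points. So some cell of $w_j$ contains $B+1$ points of $Z_{j-1}$. Remove these points to form $Z_j$.

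Every later trace omits $B+1$ points of one cell of $w_j$, and so cannot be obtained from $w_j$. The $K\ell$ words are therefore distinct, and some $\ell$ of them have the same type. All their supports contain $Z_{K\ell}$, which has at least $D+a$ points by (3). This contradicts the second property. $\square$

The additive error in Lemma 5.1 matters when the sample is much longer than $d$. We next convert it into a relative error, valid for all lengths at once.

**Lemma 5.2** *There are numbers $\eta_d\in[0,1]$ tending to zero and, for each $d\ge1$, a countable space $G_d$ on a countable set with a distribution $\lambda_d$, such that $\emptyset\in G_d$, $\mathrm{VCdim}(G_d)\le d$, and the following holds. For the target $\emptyset$ and every $t>0$, a Poisson sample $\xi$ of intensity $td\lambda_d$ satisfies*

$$\mathbf E\,\mathrm{haz}(\xi)\ge(1-\eta_d)\,\theta(t).$$

**Proof:** It suffices to fix $\eta\in(0,1)$ and obtain the bound $(1-\eta)^3\theta(t)$ for all sufficiently large $d$. We may then let $\eta$ decrease slowly with $d$, taking $G_d=\{\emptyset\}$ and $\eta_d=1$ for the finitely many remaining $d$.

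First give the positive integers masses proportional to $i^{-1-\eta}$, and consider the space consisting of $\emptyset$ and the singletons. Let $\phi(u)$ be its expected haziness for a Poisson sample of mean length $u$.

Choose $b$ with $1-\eta<b<1/(1+\eta)$. As $u\to\infty$, the number of points with mass between $(1-\eta)(\ln u)/u$ and $b(\ln u)/u$ has order $(u/\ln u)^{1/(1+\eta)}$. These points are missed independently, each with probability at least $u^{-b}$. So one of them is missed with probability tending to $1$, and

$$\phi(u)\ge(1-\eta-o(1))\frac{\ln u}{u}.$$

Take $d$ disjoint copies of this domain, each with total mass $\eta/d$. Let $G'$ consist of the sets having at most one point in each copy. It has dimension $d$, and its expected haziness at intensity $td\lambda_d$ is $\eta\phi(\eta t)$. Since $\theta(t)\sim(\ln t)/t$, this is at least $(1-\eta)^3\theta(t)$ for all $t\ge T$, where $T\ge1$ depends only on $\eta$.

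Spread the remaining mass $1-\eta$ uniformly over $d^2$ new points. On these, take the space $G$ of Lemma 5.1, with $\eta\theta(T)$ in place of $\eta$.

Let $t\le T$ and $t'=\max(t,1)$. By Chebyshev's inequality, the new points receive more than $t'd$ examples with probability at most $1/(\eta^2d)$, which is at most $\eta$ for large $d$. Otherwise some member of $G$ avoids the sample and has measure at least

$$(1-\eta)\big(\theta(t')-\eta\theta(T)\big)\ge(1-\eta)^2\theta(t).$$

Thus $G_d=G\cup G'$ satisfies the bound for all $t$. A set shattered by $G_d$ is contained in a member of $G_d$, and hence in one of the two domains. It is then shattered by $G$ or by $G'$, so it has at most $d$ points. $\square$

**Proof of Theorem 3.2(ii):** Let $X$ be the disjoint union of a point $x_0$ and the domains $X_i$ of the spaces $G_{2i-1}$, for $i\ge1$. Put

$$w_i=(2i-1)\,p_{(i+1)^2}\le\sum_{i^2\le k<(i+1)^2}p_k .$$

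Let $\mu$ equal $w_i\lambda_{2i-1}$ on $X_i$, with the remaining mass at $x_0$. Let $H$ consist of all finite unions $h_1\cup\dots\cup h_n$ with $h_i\in G_{2i-1}$, and take the target $\emptyset$. Both $X$ and $H$ are countable.

For $i^2\le k<(i+1)^2$, let $S_k=\{x_0\}\cup X_1\cup\dots\cup X_i$. These sets cover $X$, and

$$\mathrm{VCdim}(H|S_k)\le1+3+\dots+(2i-1)\le k,\qquad 1-\mu(S_k)\le\sum_{l>k}p_l=\hat\tau_k\le\tau_k .$$

So $(H,\mu)$ has tail $\tau$.

Let $\xi$ be a Poisson sample of intensity $m\mu$. Its haziness is the sum of the contributions from the $X_i$. By Lemma 5.2 and the monotonicity of $\psi$,

$$\begin{aligned}m\,\mathbf E\,\mathrm{haz}(\xi)&\ge\sum_{i\ge1}(1-\eta_{2i-1})(2i-1)\,\psi(mp_{(i+1)^2})\\&\ge\sum_{i\ge1}(1-\eta_{2i-1})\frac{2i-1}{2i+3}\sum_{(i+1)^2\le k<(i+2)^2}\psi(mp_k).\end{aligned}$$

The coefficient of $\psi(mp_k)$ does not depend on $m$ and tends to $1$ with $k$. By (1), any fixed number of terms contribute $o(\Psi(m))$. Hence $R=m\,\mathrm{haz}(\xi)/\Psi(m)$ satisfies $\mathbf ER\ge1-o(1)$.

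Integrating the bound of Proposition 4.3 gives $\mathbf E(R-1)_+=O(\Psi(m)^{-1/2})$. Therefore

$$\mathbf E|R-1|=2\,\mathbf E(R-1)_+-\mathbf E(R-1)\longrightarrow0 .$$

To pass to samples of fixed length, let $m'=m+m^{2/3}$. With probability tending to $1$, a Poisson sample of intensity $m'\mu$ has at least $m$ points, and its haziness is then at most that of its first $m$ points. Since $1\le\Psi(m')/\Psi(m)\le m'/m\to1$, the required lower bound follows. The upper bound is part (i). $\square$

## 6 Polynomial learnability

We now return to the condition of Anthony and Shawe-Taylor. For $\beta>0$, define

$$I_\beta=\int_0^\infty\psi(y^{-1-\beta})\,dy .$$

The integral converges, since the integrand is logarithmic near $0$ and equals $y^{-1-\beta}$ for $y\ge1$.

**Theorem 6.1** *Let $A,\beta>0$ and $\tau_k=\min(1,Ak^{-\beta})$. Every pair with tail $\tau$ satisfies*

$$m_0(\epsilon,\delta)=O\big(\epsilon^{-1-1/\beta}+\epsilon^{-1}\ln(1/\delta)\big),$$

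*with a constant depending only on $A$ and $\beta$. For fixed $\delta\in(0,1)$ and $\epsilon\to0$, uniformly over such pairs,*

$$m_0(\epsilon,\delta)\le(1+o(1))\,(A\beta)^{1/\beta}\,(I_\beta/\epsilon)^{1+1/\beta}.$$

*There is one such pair for which equality holds for every fixed $\delta$.*

**Proof:** For large $k$, the tangent to $Ax^{-\beta}$ at $x=k$ has value $A(1+\beta)k^{-\beta}\le1$ at $0$, so it is a minorant of $\tau$. Hence $\hat\tau_k=\tau_k$ for large $k$, and $p_k\sim A\beta k^{-1-\beta}$.

Put $\kappa=(A\beta m)^{1/(1+\beta)}$. Then

$$\frac{\Psi(m)}{\kappa}=\int_0^\infty\psi\big(mp_{\lceil\kappa y\rceil}\big)\,dy\longrightarrow I_\beta ,$$

because the integrand converges pointwise and is dominated by $\psi(Cy^{-1-\beta})$ for some constant $C$. Thus

$$\Psi(m)/m\sim I_\beta\,(A\beta)^{1/(1+\beta)}\,m^{-\beta/(1+\beta)} .$$

All three assertions follow from Theorem 3.2 on solving for $m$. $\square$

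**Example 1:** Take $\beta=1$. Numerical integration gives $I_1\approx3.82$, so the worst-case sample size is about $14.6A/\epsilon^2$. The bound in [2] is asymptotic to $16A\epsilon^{-2}\ln(1/\epsilon)$.

The obvious candidate for a hard space consists of all finite sets of positive integers, with $\mu(\{k\})=p_k$. Its expected haziness is the expected unseen mass,

$$\sum_kp_k(1-p_k)^m\sim\tfrac12\sqrt{\pi A/m}.$$

This is smaller than the worst case by a factor of more than four.

**Example 2:** The first example in [2] has tail $\tau_k=2^{-k}$. For this tail $p_k=2^{-k}$, and Lemma 3.3(b) gives $\Psi(m)=(\ln m)^2/(2\ln2)+O(\ln m)$. For fixed $\delta$, the worst-case sample size over all pairs with this tail is therefore asymptotic to

$$\frac{(\ln(1/\epsilon))^2}{2\epsilon\ln2}.$$

The bound in [2] is asymptotically sixteen times this. So the logarithmic factor which can be removed for polynomial tails is necessary for geometric ones.

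The other sufficient condition in [2] is that, for some $\alpha\in(0,1)$,

$$\log_2\mathbf E_n\Pi_H(\mathbf x)<n^{1-\alpha}\quad\text{for all large }n, \tag{4}$$

where $\mathbf E_n$ is expectation under $\mu^n$. The double-sample inequality used there bounds the haziness by $(2^{2-\alpha}+o(1))m^{-\alpha}$. We do not determine the best constant in this case, but our methods confine it to a short interval.

**Theorem 6.2** *Let $0<\alpha<1$.*

*(i) If (4) holds and $\eta>0$, then $\mathrm{haz}(\mathbf x)\le(1+\eta)(\ln2)m^{-\alpha}$ with $\mu^m$-probability tending to $1$, uniformly in the target.*

*(ii) There are a countable space and a distribution satisfying (4), and a target, such that $\mathrm{haz}(\mathbf x)\ge0.84(\ln2)m^{-\alpha}$ with probability tending to $1$ along an infinite sequence of sample sizes $m$.*

**Proof:** Write $\gamma=1-\alpha$. Let $\xi$ be a Poisson sample of intensity $m\mu$, and let $N$ be its length. By concavity, $N^\gamma\le m^\gamma+\gamma m^{-\alpha}(N-m)$. So (4) and the Poisson moment generating function give

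$$\ln\mathbf E\,\Pi_H(\xi)\le(\ln2)m^\gamma+O(1+m^{1-2\alpha}).$$

By Lemma 4.1, Markov's inequality and (2),

$$\mu^m\{\mathbf x:\mathrm{haz}(\mathbf x)>\epsilon\}\le2e^{-\epsilon m}\,\mathbf E\,\Pi_H(\xi).$$

This proves (i).

For (ii), let $g(u)=u$ for $u\le1$ and $g(u)=1+\ln u$ for $u\ge1$. The function $g(u)u^{-\gamma}$ is greatest at $t=e^{\alpha/\gamma}$. Put $b=0.995\ln2$ and $d_i=2^{i^2}$, and define $m_i$ and $w_i$ by

$$d_i\,g(t)=b\,m_i^\gamma,\qquad w_i=td_i/m_i .$$

The $w_i$ are summable. Discard finitely many indices so that their sum is at most $1$.

On disjoint sets $X_i$, take spaces from Lemma 5.1 with $d=d_i$ and with additive errors tending to zero. Spread mass $w_i$ uniformly on $X_i$, and put the remaining mass on one further point. As before, let $H$ consist of the finite unions with one member from each space, and take the target $\emptyset$.

Given $n$, put $s_i=\max(1,nw_i/d_i)$, and let $n_i$ be the number of examples in $X_i$. Apply Lemma 4.2 to each $X_i$ separately. Since

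$$\mathbf E_n\prod_i(1+1/s_i)^{n_i}=\Big(1+\sum_iw_i/s_i\Big)^n,$$

we obtain

$$\ln\mathbf E_n\Pi_H(\mathbf x)\le\sum_id_i\,g(nw_i/d_i)=b\,n^\gamma\sum_i\Gamma(n/m_i),\qquad\text{where }\Gamma(v)=\frac{g(tv)}{g(t)v^\gamma}.$$

Here $\Gamma\le1$ and $\Gamma(v)=O(\min(v^\alpha,v^{-\gamma/2}))$. Because $m_{i+1}/m_i\to\infty$, all terms other than the one with $m_i$ nearest to $n$ in ratio have sum $o(1)$. As $b<\ln2$, condition (4) holds.

With probability tending to $1$, a sample of length $\lfloor m_i\rfloor$ has at most $(t+o(1))d_i$ entries in $X_i$. By Lemma 5.1, its haziness is then at least

$$w_i(\theta(t)-o(1))=\Big(\frac{\psi(t)}{g(t)}-o(1)\Big)\,b\,m_i^{-\alpha}.$$

Finally, $xe^{-x/2}/(1+x)$ attains its maximum over $x\ge0$ at $x=1$. Taking $x=\ln t$ in Lemma 3.3(b) gives

$$\frac{\psi(t)}{g(t)}\ge1-\frac1{4\sqrt e}>0.848 .$$

Since $0.848\times0.995>0.84$, this proves (ii). $\square$
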